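\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{How Many Words Does a Prior Dictionary Need?\\ Sharp Approximation Orders for PD-PINNs in Rough Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Prior Dictionary based Physics-Informed Neural Network (PD-PINN) multiplies the outputs of a network by $N$ fixed functions, called words. We study what $N$ words can achieve when $\operatorname{div}(A\nabla u)=0$ is to be solved for many boundary values and $A$ is only symmetric, measurable and uniformly elliptic. Let $k(N)$ be the largest $k$ such that the harmonic polynomials of degree less than $k$ in $\R^d$, $d\ge2$, span at most $N$ dimensions. Take as words $N$ solutions with independent Gaussian boundary data. Almost surely, $\tanh$ networks with $W$ nonzero parameters then approximate every solution with data in the Cameron--Martin space with error $O(W^{-s/d})$ at almost every point, for all $s<k(N)$. For some continuous $A$, no dictionary of $N$ words reaches any order $s>k(N)$. Convergence in norm obeys a different law. On a ball in dimension $d\ge3$, for fixed $1\le p\le\infty$ and $s>2d/(p(d-2))$, the number of words needed for order $s$ in the interior $L^p$ norm is $\Theta(\kappa^{(d-1)/2})$ in the worst medium of contrast $\kappa$. The lower bounds hold for all $\tanh$ networks of depth at most $\log^2W$ and weights at most $e^{\log^2W}$, however they are trained.
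\end{abstract}

\begin{keyword}
prior dictionary\sep PINN\sep error bound\sep rough coefficients\sep elliptic equations
\end{keyword}
\end{frontmatter}

\section{Introduction}

Physics-Informed Neural Networks (PINNs) \cite{raissi} represent the solution of a PDE by a neural network. Each training step costs more as the network grows, so it matters how large the network must be. We study this question for the problem
\begin{align}\label{pde}
\operatorname{div}(A\nabla u)=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{align}
where $\Omega\subset\R^d$, $d\ge2$, is a bounded Lipschitz domain. The medium $A$ belongs to the class $\mathcal A_\kappa$ of symmetric measurable matrix fields with $\lambda I\le A\le\kappa\lambda I$ for some $\lambda>0$. We call $\kappa$ the contrast and denote the weak solution by $u_g$.

Peng, Zhou, Zhang and Yao \cite{peng} proposed to equip the network with a dictionary $D=(f_1,\dots,f_N)$ of fixed word functions. Their PD-PINN is
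\[
F_\Theta(x)=\langle D(x),N_\Theta(x)\rangle ,
\]
where $N_\Theta$ is a $\tanh$ network with $N$ outputs. They observed much faster convergence with Fourier and spherical harmonic words. They also suggested learning the words from earlier solutions when one equation is solved for many boundary values. Their error bounds do not depend on the dictionary. This leaves open how much $N$ words can gain, and which words gain the most.

The closest earlier work belongs to multiscale finite elements. Multiplying special functions by a partition of unity goes back to \cite{bco,melenk}. Owhadi and Zhang \cite{owhadi} showed, under a Cordes-type condition, that $d$ global solutions used as coordinates restore one order of regularity. Babu\v ska and Lipton \cite{lipton} introduced optimal local spaces for measurable coefficients. Their error bound was improved by Ma \cite{ma}, and then to $\exp(-cn^{1/(d-1)})$ for $n$ functions per patch by Hauck, Ma and Peterseim \cite{hmp}. Such spaces can be found by random sampling \cite{buhr}, but they are computed separately for each patch. A dictionary has to serve all locations and scales at once. Global solutions with random boundary values were used by Alberti \cite{alberti} to obtain nonvanishing Jacobians for Lipschitz coefficients. The operator learning methods of \cite{bht,schafer} also use global solutions, in a number that grows with the accuracy. We know of no earlier result that identifies the best order attainable with a given number of global functions.

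Say that a dictionary has order $s$ if networks with $W$ parameters reach the error $O(W^{-s/d})$. Let $n_k$ be the dimension of the space of harmonic polynomials of degree less than $k$, so that
\[
n_k=\binom{k+d-2}{d-1}+\binom{k+d-3}{d-1},\qquad\text{and put}\quad k(N):=\max\{k:n_k\le N\}.
\]
Thus $k(N)=\lfloor (N+1)/2\rfloor$ for $d=2$ and $k(N)=\lfloor\sqrt N\rfloor$ for $d=3$. For the networks and boundary data specified in Section \ref{sec:setting}, we prove two laws.
\begin{enumerate}
\item \emph{At almost every point, the optimal worst-case order is $k(N)$, whatever the contrast $\kappa>1$.} In every medium, $N$ random solutions almost surely attain every order below $k(N)$. The convergence is locally uniform if $A$ is continuous and $k(N)>d$ (Theorem \ref{thm:upper}). In some continuous medium, no dictionary exceeds $k(N)$, and a dictionary chosen before the medium does not exceed order one (Theorem \ref{thm:lower}).
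\item \emph{In norm, the number of words is governed by the contrast.} Let $\Omega$ be a ball, $d\ge3$, and fix $1\le p\le\infty$ and $s>2d/(p(d-2))$. To obtain order $s$ in the interior $L^p$ norm in every medium of $\mathcal A_\kappa$, a constant multiple of $\kappa^{(d-1)/2}$ words is both necessary and sufficient (Corollary \ref{cor}).
\end{enumerate}
For example, in three dimensions a plain PINN may need about $\varepsilon^{-3}$ parameters for accuracy $\varepsilon$ on most of the domain. With $N$ learned words, about $\varepsilon^{-3/\lfloor\sqrt N\rfloor}$ suffice, and this exponent cannot be improved. In the maximum norm, any fixed positive order requires, in the worst medium, a number of words proportional to $\kappa$.

Section 2 describes the dictionaries and proves the error bounds. Section 3 constructs the media that give the lower bounds. Section 4 concludes.

\section{Methodology}

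\subsection{PD-PINNs with Snapshot Dictionaries}\label{sec:setting}

A \emph{dictionary} is a locally bounded measurable map $D:\Omega\to\R^N$. Let $\mathcal N_W$ be the set of multi-layer perceptrons $\R^d\to\R^N$ with activation $\tanh$ and an affine output layer, such that the width and the number of nonzero parameters are at most $W$, the depth is at most $\log^2W$, and all parameters are bounded by $e^{\log^2W}$. Our upper bounds use only two hidden layers and parameters of polynomial size.

Write $\|\cdot\|$ for the Hilbert norm of $H^{1/2}(\partial\Omega)$. Fix a sequence $(e_j)$ in this space with $\sum_j\|e_j\|^2<\infty$. The admissible boundary data form the space
\[
\mathcal H:=\Big\{g=\sum_j\alpha_je_j:\ \alpha\in\ell^2\Big\},\qquad \|g\|_{\mathcal H}:=\min|\alpha| .
\]
If $\partial\Omega$ is smooth and $\nu>d/2$, an orthonormal basis of $H^\nu(\partial\Omega)$ is a valid choice, and gives $\mathcal H=H^\nu(\partial\Omega)$. The \emph{snapshot dictionary} is
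\[
D=(u_{g_1},\dots,u_{g_N}),\qquad g_i=\sum_j\xi_{ij}e_j,
\]
with independent standard Gaussian variables $\xi_{ij}$. Thus $\mathcal H$ is the Cameron--Martin space of the $g_i$.

A dictionary has \emph{order $s$ almost everywhere} if for each $g\in\mathcal H$ there are networks $N_W\in\mathcal N_W$ such that
\[
|\langle D(x),N_W(x)\rangle-u_g(x)|=O(W^{-s/d})\qquad(W\to\infty)
\]
for almost every $x\in\Omega$. The constant may depend on $x$. It has \emph{order $s$ in $L^p(K)$} if this bound holds for the $L^p(K)$ norm of the error. The dictionary is the same for all $g$ and all $W$.

We use the Caccioppoli inequality and the De Giorgi--Nash--Moser theorem \cite[Chapter 8]{gt}. The latter says that a solution $v$ in $B(x,r)$ is continuous and satisfies
\begin{align}\label{moser}
\sup_{B(x,r/2)}|v|\le C(d,\kappa)\|v\|_{x,r},\qquad \|v\|_{x,r}^2:=\frac1{|B(x,r)|}\int_{B(x,r)}v^2 .
\end{align}
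We write $B_r=B(0,r)$. Dyadic cubes are half-open, and $3Q$ is the concentric triple of $Q$.

The first lemma lets the network select different coefficients on different cubes. It is a variant of the $\tanh$ partition of unity in \cite{deryck}.

\begin{lemma}\label{lem:net}
Let $\varrho>0$ be small. Let $\mathcal Q$ be a family of disjoint dyadic cubes in $\Omega$ with sides at least $\varrho$, and let $c_Q\in\R^N$ satisfy $|c_Q|\le1/\varrho$. There is a network $N_\Theta$ with two hidden layers and at most $C\#\mathcal Q$ neurons and nonzero parameters, the parameters being bounded by $\varrho^{-C}$, with the following property. If $x+[-\varrho,\varrho]^d\subset\bigcup\mathcal Q$, then $N_\Theta(x)$ lies within $\varrho$ of the convex hull of $\{c_Q:x\in3Q\}$. Here $C=C(\Omega,N)$.
\end{lemma}
\begin{proof}
For $Q=\prod_i[\alpha_i,\beta_i)$ put
\[
\phi_Q(x)=\prod_{i=1}^d\frac{\tanh(\varrho^{-2}(\beta_i-x_i))-\tanh(\varrho^{-2}(\alpha_i-x_i))}2 .
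\]
This equals $\Prob(x+\varrho^2Y\in Q)$, where the coordinates of $Y$ are independent with density $\frac12\cosh^{-2}$. Hence $\sum_Q\phi_Q\le1$. At the points in question, the cubes with $x\in3Q$ have total weight at least $1-2de^{-2/\varrho}$. So $\sum_Q\phi_Q(x)c_Q$ is within $\varrho/2$ of the convex hull.

The factors of $\phi_Q$ use $2d$ neurons in the first layer. Choose $z$ with $\tanh^{(d)}(z)\neq0$. Uniformly for $y\in[0,1]^d$, Taylor's formula gives
\[
\sum_{\sigma\in\{\pm1\}^d}\frac{\sigma_1\cdots\sigma_d\,\tanh(z+\tau\sigma\cdot y)}{(2\tau)^d\tanh^{(d)}(z)}=y_1\cdots y_d+O(\tau).
\]
Thus $2^d$ neurons in the second layer produce $\phi_Q$ up to $O(\tau)$. Take $\tau=\varrho^{d+3}$. Since $\#\mathcal Q\le C\varrho^{-d}$, the additional error is $O(\varrho^2)$.
\end{proof}

For $E\Subset\Omega$, define the Gelfand width
\[
\gamma_n(E):=\inf_{\mathcal V}\ \sup\{|u_g(x)|:\ x\in E,\ g\in\mathcal V,\ \|g\|\le1\},
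\]
where $\mathcal V$ runs over the closed subspaces of $H^{1/2}(\partial\Omega)$ of codimension at most $n$. As in randomized linear algebra \cite{hmt}, random snapshots nearly realize this width. Put
\[
G:=\Big(\sum_j\|e_j\|^2\Big)^{1/2}+\Big(\sum_{i\le N}\|g_i\|^2\Big)^{1/2},
\]
which is almost surely finite.

\begin{lemma}\label{lem:random}
Let $D$ be the snapshot dictionary and suppose that $\gamma_N(E)<\varepsilon$. There is a random variable $X\ge1$, with $\Prob(X>y)\le N^{3/2}/y$ for all $y>0$, such that almost surely every $g$ with $\|g\|_{\mathcal H}\le1$ admits $c\in\R^N$ with
\[
|c|\le X,\qquad\sup_E|u_g-\langle D,c\rangle|\le G\varepsilon X .
\]
\end{lemma}
\begin{proof}
Take a subspace $\mathcal V$ for which the supremum is below $\varepsilon$. It is the common kernel of at most $N$ continuous functionals $\ell_q$. After an invertible linear change, the sequences $(\ell_q(e_j))_j$ are orthonormal in $\ell^2$ for $q\le n$ and vanish for $q>n$. The latter functionals vanish on $g$ and on every $g_i$. If $n=0$, take $c=0$ and $X=1$.

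Otherwise $\Gamma=(\ell_q(g_i))_{q,i\le n}$ is a standard Gaussian matrix. Let $c=\Gamma^{-1}(\ell_q(g))_{q\le n}$, padded with zeros, and $X=\max\{1,\|\Gamma^{-1}\|\}$. Bessel's inequality gives $|c|\le X$. The function $g-\sum_ic_ig_i$ lies in $\mathcal V$ and has norm at most $GX$, which gives the error bound.

Finally, $\|\Gamma^{-1}\|^2\le\sum_q\delta_q^{-2}$, where $\delta_q$ is the distance from row $q$ to the span of the other rows. Each $\delta_q$ is distributed as the modulus of a standard Gaussian variable. A union bound gives the tail estimate.
\end{proof}

\subsection{Error Bounds of PD-PINNs}

We first show that, at almost every point, a measurable medium needs no more conditions than the Laplacian to make a solution vanish to a given order. The proof is a scaling argument in the manner of Simon \cite{simon}.

\begin{lemma}\label{lem:width}
Let $k\ge1$ and $k-1<t<k$. At every Lebesgue point $x$ of $A$ we have $\gamma_{n_k}(B(x,r))=O(r^t)$ as $r\to0$. If $A$ is continuous, this holds uniformly for $x$ in compact subsets of $\Omega$.
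\end{lemma}
\begin{proof}
Let $\mathcal P_x$ be the space of polynomials of degree less than $k$ that solve the equation with the constant matrix $A(x)$. It has dimension $n_k$, is invariant under translations and dilations, and depends continuously on $A(x)$. Fix $R>0$ smaller than the distance from the point, or from the compact set, to $\partial\Omega$. By \eqref{moser}, it suffices to prove
\begin{align}\label{decay}
\|v\|_{x,r}\le Cr^t\|v\|_{x,R}
\end{align}
for $r\le R$ and all solutions $v$ orthogonal to $\mathcal P_x$ in $L^2(B(x,r))$.

Suppose that \eqref{decay} fails with $C=j$ for $v_j,r_j,x_j$. In the first case $x_j=x$. In the continuous case we may assume $x_j\to x$. Let $\rho_j$ maximize $\rho^{-t}\|v_j\|_{x_j,\rho}$ over $[r_j,R]$. Since $\|v_j\|_{x_j,\rho}\le(R/\rho)^{d/2}\|v_j\|_{x_j,R}$, we have $\rho_j\to0$. The functions $w_j(y)=v_j(x_j+\rho_jy)/\|v_j\|_{x_j,\rho_j}$ satisfy
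\[
\|w_j\|_{0,1}=1,\qquad\|w_j\|_{0,\rho}\le\rho^t\quad\text{for }r_j/\rho_j\le\rho\le R/\rho_j .
\]
By the Caccioppoli inequality, a subsequence converges to some $w$, weakly in $H^1_{\rm loc}(\R^d)$ and strongly in $L^2_{\rm loc}$. Also $A(x_j+\rho_j\cdot)\to A(x)$ in $L^2_{\rm loc}$. So $w$ is an entire solution for the constant matrix $A(x)$, with growth of order at most $t<k$. By Liouville's theorem, $w\in\mathcal P_x$.

We may assume $r_j/\rho_j\to r_*\in[0,1]$. If $r_*>0$, then $w$ is orthogonal to $\mathcal P_x$ on $B_{r_*}$, so $w=0$. If $r_*=0$, then $\|w\|_{0,\rho}\le\rho^t$ for all $\rho>0$. Since $\deg w\le k-1<t$, again $w=0$. Both cases contradict $\|w\|_{0,1}=1$.
\end{proof}

On a uniform grid, the matrix $\Gamma$ of Lemma \ref{lem:random} may be nearly singular in some cubes. Adaptive subdivision, as in \cite{birman}, repairs these cubes without loss of order.

\begin{lemma}\label{lem:adapt}
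Suppose that $t>d$ and that $\gamma_N(B(x,r))=O(r^t)$ uniformly on compact subsets of $\Omega$. Almost surely, the snapshot dictionary has order $s$ in $L^\infty(K)$ for every $s<t$ and every compact $K\subset\Omega$.
\end{lemma}
\begin{proof}
By exhaustion, it suffices to treat one $K$. Cover a neighborhood of $K$ by finitely many small dyadic cubes of equal size. For each of their dyadic subcubes $Q$, of side $r$, apply Lemma \ref{lem:random} with $E=3Q$ and $\varepsilon=Cr^t$. This gives a variable $X_Q$.

For $h=2^{-j}$, call $Q$ bad if $r^tX_Q>h^t$. The expected number of bad cubes is at most
\[
C\sum_{r\text{ dyadic}}r^{-d}\min\{1,(r/h)^t\}\le Ch^{-d}.
\]
With $q=(t+1)/(t-d)$, the expected number of bad cubes of side at most $h^q$ is at most $Ch^{-t+q(t-d)}=Ch$. Apply Markov's inequality and the Borel--Cantelli lemma. Almost surely, for large $j$, there are at most $j^2h^{-d}$ bad cubes, and all have side greater than $h^q$.

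Subdivide bad cubes until none is left. This gives at most $Cj^2h^{-d}$ cubes, with sides at least $h^q/2$. For $\|g\|_{\mathcal H}\le1$, each has a vector $c_Q$ with $|c_Q|\le h^{-C}$ and error at most $CGh^t$ on $3Q$. Apply Lemma \ref{lem:net} with $\varrho$ a large fixed power of $h$. We obtain a network with $O(j^22^{jd})$ parameters and error $O(2^{-jt})$ on $K$. For a given $W$, take the largest $j$ that fits.
\end{proof}

\begin{theorem}[The order of $N$ snapshots]\label{thm:upper}
Let $A\in\mathcal A_\kappa$ for some $\kappa$, and let $D$ be the snapshot dictionary with $N\ge1$ words. Almost surely, for every $s<k(N)$:
\begin{enumerate}
\item[\rm(1)] $D$ has order $s$ almost everywhere;
\item[\rm(2)] if $A$ is continuous and $k(N)>d$, then $D$ has order $s$ in $L^\infty(K)$ for every compact $K\subset\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $k=k(N)$, so that $\gamma_N\le\gamma_{n_k}$. Part (2) follows from Lemmas \ref{lem:width} and \ref{lem:adapt} along a sequence $t\uparrow k$.

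For (1), let $h=2^{-j}$ and consider the dyadic cubes $Q$ of side $h$ with $3Q\Subset\Omega$. Lemma \ref{lem:random}, with $E=3Q$ and $\varepsilon=\gamma_N(3Q)+h^k$, gives $X_Q$ and, for $\|g\|_{\mathcal H}\le1$, a vector $c_Q$. Replace $c_Q$ by zero if $X_Q>j^2$. Lemma \ref{lem:net} with $\varrho=h^k$ gives a network with $O(2^{jd})$ parameters.

A point $x$ lies in at most $3^d$ of the cubes $3Q$. The probability that one of them has $X_Q>j^2$ is $O(j^{-2})$. By Borel--Cantelli and Fubini, almost surely this happens for only finitely many $j$ at almost every $x$. This event does not depend on $g$. If $x$ is also a Lebesgue point of $A$, Lemma \ref{lem:width} gives $\gamma_N(3Q)=O(h^t)$ for these cubes and every $t<k$. For large $j$, the error at $x$ is therefore at most $C(x,t)Gj^2h^t+h^k|D(x)|$. Take $t>s$.
\end{proof}

For uniform convergence in a general medium we need a width bound at every point, with the right dependence on $\kappa$. We combine the Poincar\'e inequality on spheres, as in Piccinini and Spagnolo \cite{ps}, with the determinant method of Li and Wang \cite{liwang}. The main purpose of this estimate is to match Theorem \ref{thm:contrast}.

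\begin{theorem}[A sufficient number of words]\label{thm:enough}
Let $A\in\mathcal A_\kappa$, $s>0$ and $N\ge4\lceil4\sqrt\kappa\,(s+2d)\rceil^{d-1}$. Almost surely, the snapshot dictionary has order $s$ in $L^\infty(K)$ for every compact $K\subset\Omega$.
\end{theorem}
\begin{proof}
Normalize $\lambda=1$ and put $l=\lceil4\sqrt\kappa(s+2d)\rceil$. Then $N\ge2n_l$. Fix $B(x,R)\Subset\Omega$ and let $J_r(v)=\int_{B(x,r)}A\nabla v\cdot\nabla v$. Let $U$ be a space of solutions of dimension $2n_l$. For almost every $r<R$ and all $v\in U$,
\[
J_r(v)=\int_{\partial B(x,r)}v\,A\nabla v\cdot\mathbf n\le\sqrt\kappa\,\|v\|_{L^2(\partial B(x,r))}J_r'(v)^{1/2}.
\]
On a subspace of $U$ of dimension at least $n_l$, the trace of $v$ is orthogonal to the spherical harmonics of degree less than $l$. There $\|v\|_{L^2(\partial B(x,r))}\le(r/l)J_r'(v)^{1/2}$, and hence $J_r'(v)\ge lJ_r(v)/(r\sqrt\kappa)$. Since $J_r'\ge0$ on all of $U$,
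\[
\frac{d}{dr}\log\det J_r|_U\ge\frac{n_l\,l}{r\sqrt\kappa}
\]
for almost every $r$ at which $J_r|_U$ is positive definite.

Integrate from $r$ to $R$. It follows that the quadratic form $J_r-(r/R)^{l/(2\sqrt\kappa)}J_R$ is not positive definite on any space of solutions of dimension $2n_l$. Take a maximal subspace on which it is positive definite. Its orthogonal complement for this form is closed and has codimension less than $2n_l$, and the form is nonpositive there.

Impose one more condition, that $v$ have mean zero on $B(x,r)$. The Poincar\'e inequality and \eqref{moser} then give $\gamma_N(B(x,r/2))\le Cr^t$, locally uniformly in $x$, with
\[
t=\frac{l}{4\sqrt\kappa}+1-\frac d2>\max\{s,d\}.
\]
Lemma \ref{lem:adapt} completes the proof.
\end{proof}

\section{Lower Bounds on Synthetic Media}

We now construct media in which these bounds cannot be improved. The words may be arbitrarily complicated and may depend on the medium, so the usual counting of networks \cite{bgkp} does not apply directly. We eliminate the words by considering $N+1$ solutions at once. The outputs of their $N+1$ networks satisfy a linear relation at each point. The solutions must nearly satisfy the same relation, whatever the words are.

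We use Hoeffding's inequality: the mean of $n$ independent variables in $[0,1]$ exceeds its expectation by $\delta$ with probability at most $e^{-2n\delta^2}$.

\begin{lemma}\label{lem:count}
Let $U=(u_0,\dots,u_N)$ be a random continuous map on $\Omega$, and let $\beta<\beta'$. Suppose that for each large $j$ there are $m_j\ge2^j$ disjoint sets of equal positive measure with union $E_j\subset\Omega$, a number $\varepsilon_j\ge m_j^{-C}$ and a $\sigma$-field $\mathcal F_j$ such that, conditionally on $\mathcal F_j$,
\begin{enumerate}
\item[\rm(1)] the restrictions of $U$ to these sets are independent;
\item[\rm(2)] $\Prob(|w\cdot U(x)|\le\varepsilon_j)\le\beta$ for every $x\in E_j$ and every unit vector $w$.
\end{enumerate}
Put $W_j=\lfloor m_j/\log^5m_j\rfloor$. Almost surely, for all large $j$, all dictionaries $D$ of $N$ words and all $N_0,\dots,N_N\in\mathcal N_{W_j}$, the set
\[
\Big\{x\in E_j:\ |D(x)|\le W_j,\ \max_i|\langle D(x),N_i(x)\rangle-u_i(x)|\le\frac{\varepsilon_j}{2N+2}\Big\}
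\]
has measure at most $\beta'|E_j|$.
\end{lemma}
\begin{proof}
Write $W=W_j$. There are at most $e^{CW\log W}$ architectures and positions of the nonzero parameters. For each, the map from parameters to $C(\bar\Omega;\R^N)$ has Lipschitz constant at most $(CWe^{\log^2W})^{1+\log^2W}\le e^{C\log^4W}$. Rounding the parameters gives a deterministic family of at most $e^{CW\log^4W}$ continuous functions that approximates $\mathcal N_W$ uniformly within $e^{-\log^2W}$.

For each tuple $(\tilde N_0,\dots,\tilde N_N)$ from this family, choose a measurable field of unit vectors $w(x)\in\R^{N+1}$ with $\sum_iw_i(x)\tilde N_i(x)=0$. In each of the $m_j$ sets, consider the proportion of points at which $|w(x)\cdot U(x)|\le\varepsilon_j$. Conditionally, these proportions are independent and have means at most $\beta$. So their average exceeds $\beta'$ with probability at most $e^{-2(\beta'-\beta)^2m_j}$. There are only $e^{o(m_j)}$ tuples. By Borel--Cantelli, almost surely no tuple has an average above $\beta'$ when $j$ is large.

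Given $N_0,\dots,N_N$, choose an approximating tuple. At every point of the set in the statement,
\[
|w(x)\cdot U(x)|\le(N+1)\Big(\frac{\varepsilon_j}{2N+2}+We^{-\log^2W}\Big)\le\varepsilon_j
\]
for large $j$. This proves the lemma.
\end{proof}

A local change of $A$ usually affects solutions everywhere, which would destroy condition (1). We avoid this by changing variables. Let $\Phi:\Omega\to\Omega$ be bi-Lipschitz, and let $u$ be a solution for a scalar coefficient $a$. Then $u\circ\Phi$ is a solution for
\begin{align}\label{pull}
A=(a\circ\Phi)\,|\det\nabla\Phi|\,(\nabla\Phi^T\nabla\Phi)^{-1},
\end{align}
as one sees by substituting in the weak formulation.

\subsection{A Randomly Deformed Laplace Equation}

\begin{theorem}[No dictionary exceeds $k(N)$]\label{thm:lower}
Let $\kappa>1$, and let $\mathcal D$ be a countable family of dictionaries. There is a continuous $A\in\mathcal A_\kappa$ with the following properties.
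\begin{enumerate}
\item[\rm(1)] For every $N$ there are solutions $u_0,\dots,u_N$ with polynomial boundary values such that, for every dictionary $D$ of $N$ words, every $s>k(N)$ and all $N_{i,W}\in\mathcal N_W$,
\[
\big|\{x\in\Omega:\ \max_i|\langle D(x),N_{i,W}(x)\rangle-u_i(x)|\le W^{-s/d}\}\big|\to0\quad(W\to\infty).
\]
\item[\rm(2)] If $D\in\mathcal D$, the same holds for every $s>1$ and the single solution with boundary values $x_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi(y)=\prod_i\sin^2(\pi y_i)$ on $[0,1]^d$ and $\psi=0$ elsewhere. Let $\mathcal Q_j$ be the family of dyadic cubes $Q\Subset\Omega$ of side $2^{-j}$, and let $\psi_Q$ be the copy of $\psi$ on $Q$. With independent vectors $\xi_Q$ uniform in $B_1$, define
\[
\Phi(x)=x+\sum_{j\ge j_0}\rho_j\sum_{Q\in\mathcal Q_j}\psi_Q(x)\xi_Q,\qquad\rho_j=2^{-j}j^{-2}.
\]
The series converges in $C^1$, and $|\nabla\Phi-I|\le C/j_0$. For large $j_0$, $\Phi$ is a $C^1$ diffeomorphism of $\R^d$ that fixes every point outside $\Omega$. Formula \eqref{pull} with $a=1$ then gives a continuous $A\in\mathcal A_\kappa$.

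Let $k=k(N)$. Since $n_{k+1}>N$, there is a vector $P=(P_0,\dots,P_N)$ of linearly independent harmonic polynomials of degree at most $k$. Put $U=P\circ\Phi$. Fix $\beta\in(0,1/2)$ and choose $\tau>0$ with $|\{\psi\ge\tau\}|\ge1-\beta$. We apply Lemma \ref{lem:count} to the sets $\{\psi_Q\ge\tau\}$, $Q\in\mathcal Q_j$, with $\mathcal F_j$ generated by the variables of all other scales. Condition (1) is clear, and $m_j\asymp2^{jd}$.

At a point of one of these sets, $\Phi(x)=y+\rho\xi_Q$, where $y$ is bounded and $\mathcal F_j$-measurable and $\tau\rho_j\le\rho\le1$. By compactness, for every unit vector $w$ the polynomial $w\cdot P(y+\cdot)$ has a coefficient of modulus at least $c>0$. So $\xi\mapsto w\cdot P(y+\rho\xi)$ has a coefficient of modulus at least $c(\tau\rho_j)^k$. The polynomials $q$ of degree at most $k$ whose largest coefficient has modulus one form a compact family, and their zero sets are null. Hence $\sup_q\Prob(|q(\xi_Q)|\le\delta)\to0$ as $\delta\to0$. Condition (2) follows for large $j$, with $\varepsilon_j=\rho_j^k/j$.

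Take $\beta'=2\beta$. Given $W$, choose $j$ with $W_{j-1}<W\le W_j$. Then $W\asymp2^{jd}j^{-5}$, so $W^{-s/d}=o(\varepsilon_j)$. Almost surely, for large $W$, the measure in (1) is at most
\[
2\beta|\Omega|+|\Omega\setminus E_j|+|\{|D|>W_j\}|\le3\beta|\Omega|+o(1).
\]
This holds simultaneously for all $N$ and all rational $\beta$, which proves (1).

For (2), the solution is the first component $\Phi_1$, and $D$ is not random. With $\varepsilon_j=\rho_j/j$ and $j$ large, we have $\Prob(|\Phi_1(x)-z|\le\varepsilon_j\mid\mathcal F_j)\le\beta$ for all $z\in\R$ and $x\in E_j$. Repeat the proof of Lemma \ref{lem:count} with $\Phi_1(x)-\langle D(x),\tilde N(x)\rangle$ in place of $w(x)\cdot U(x)$, and conclude as above with $k=1$. Since $\mathcal D$ is countable, almost every realization satisfies both (1) and (2).
\end{proof}

The family $\mathcal D$ may contain the constant word, which gives a plain PINN, and all the trigonometric dictionaries of \cite{peng}. In the worst rough medium, therefore, only words adapted to the medium can improve the order.

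\subsection{Interpenetrating Conductors}

We now show that, for $d\ge3$, the exceptional set in Theorem \ref{thm:upper}(1) can control the error in norm. The medium consists of many disjoint trees of highly conducting wire. Each tree carries its own potential towards every point of a Cantor set.

Let $\Omega=B_3$. Fix a sufficiently small $\theta\le1/20$ and put $m=\lfloor\theta^{2-d}/2\rfloor$. Choose points $y_1,\dots,y_m\in B_{1/2}$ at mutual distances at least $20\theta$, and set $S_i(x)=y_i+\theta x$. The balls $S_iB_5$ are disjoint and lie in $B_{3/4}$. For a finite sequence $\sigma$, possibly empty, put $S_\sigma=S_{\sigma_1}\circ\dots\circ S_{\sigma_j}$ and $|\sigma|=j$.

For small $\eta>0$, let $\Sigma$ be a maximal $\eta$-separated subset of the unit sphere. It has $M\asymp\eta^{1-d}$ elements, which will label the trees. Until the end of Lemma \ref{lem:signal}, constants depend only on $d$ and the maps $S_i$. Put
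\[
O=B_{3/2}\setminus\bigcup_iS_i\bar B_{7/2}.
\]
The next lemma is a thick embedding in the spirit of Kolmogorov and Barzdin \cite{kb} and Gromov and Guth \cite{gg}.

\begin{lemma}\label{lem:wires}
There is $b\in(0,1/4)$ such that, for all small $\eta$, there are sets $Y_\omega$, $\omega\in\Sigma$, with the following properties.
\begin{enumerate}
\item[\rm(1)] $Y_\omega$ is the union of the segment $[\omega,4\omega]$ and of polygonal paths in $O$ from $\omega$ to each point $S_i(4\omega)$.
\item[\rm(2)] Each path has length at most $C$, and length at most $C\eta$ in any ball of radius $\eta$.
\item[\rm(3)] The sets $Y_\omega\cup\bigcup_iS_i[\omega,4\omega]$ are at mutual distances greater than $4b\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$ and a unit vector $\omega_0$. Since $O$ is open and connected, it contains a polygonal path with vertices $q_0=\omega_0,\dots,q_L=S_i(4\omega_0)$ and no edge orthogonal to $\omega_0$. For unit vectors $\omega$ near $\omega_0$, put $q_n(\omega)=q_n+\omega-\omega_0$ for $n<L$, and $q_L(\omega)=S_i(4\omega)$. Each map
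\[
(t,\omega)\mapsto(1-t)q_n(\omega)+tq_{n+1}(\omega)
\]
is injective and has nonsingular differential on $[0,1]\times\{\omega_0\}$. So it is bi-Lipschitz on the product of $[0,1]$ with a small closed cap, and its image lies in $O$. Finitely many such caps cover the sphere, and we assign each $\omega\in\Sigma$ to one of them. Doing this for every $i$ gives paths with a bounded number of edges, in a fixed compact subset of $O$. Every ball of radius $\eta$ meets at most $C$ edges in total.

Cut all edges, and all the radial segments $[\omega,4\omega]$ and $S_i[\omega,4\omega]$, into pieces of length between $\eta$ and $2\eta$. Keep the radial segments and the endpoints of the paths fixed. Move every other vertex independently and uniformly within distance $\eta/4$. Properties (1) and (2) always hold, and fixed parts with different labels are at least $\theta\eta$ apart.

Two pieces with different labels are almost surely disjoint. To see this, suppose that $[q,q']$ has a random endpoint $q'$. Almost surely $q$ is not on the other piece. An intersection then forces $q'$ into a plane determined by $q$ and that piece, which has probability zero because $d\ge3$. After translation and scaling by $1/\eta$, the unperturbed configurations of two nearby pieces lie in a compact family to which this argument applies. So the probability that two pieces with different labels come within $4b\eta$ is at most a number $\pi(b)$, independent of $\eta$, which tends to zero with $b$.

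Among these bad events of positive probability, each shares random vertices with at most $C$ others. The Lov\'asz local lemma \cite{alon} states that all of them can be avoided if $e\,\pi(b)(C+1)\le1$. This holds for small $b$.
\end{proof}

For $\mu\ge1$, define the trees and the conductivity by
\[
T_\omega=\bigcup_\sigma S_\sigma(Y_\omega+B_{b\eta}),\qquad a=\mu\ \text{ on }\bigcup_\omega T_\omega,\qquad a=1\ \text{ elsewhere}.
\]
The trees remain disjoint when $b$ is replaced by $2b$. Indeed, Lemma \ref{lem:wires}(3) separates the tubes of one generation from each other and from the radial tubes of the next. All other descendants lie in the balls $S_iB_2$, and the tubes around the sets $Y_\omega$ avoid $S_iB_3$. For the same reasons, the shell $\{2<|x|<3\}$ contains only straight radial tubes, and $a\circ S_i=a$ on $B_3$. Thus, if $u$ solves $\operatorname{div}(a\nabla u)=0$ in $B_3$, so does $u\circ S_i$.

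Take a smooth $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
\[
\chi_\omega(x)=\sup_\sigma\phi\big(\dist(S_\sigma^{-1}x,Y_\omega)/(b\eta)\big).
\]
Then $\chi_\omega=1$ on $T_\omega$, the sets $\{\chi_\omega>0\}$ are disjoint, and $\chi_\omega$ is smooth near $\partial B_3$. Each term with $|\sigma|=j$ has Dirichlet integral at most $C\eta^{d-3}\theta^{j(d-2)}$. Since $m\theta^{d-2}\le1/2$, these integrals are summable, so $\chi_\omega\in H^1$. Its gradient vanishes on all the trees. Therefore
\begin{align}\label{leak}
\int a|\nabla w_\alpha|^2\le C\eta^{d-3}|\alpha|^2,\qquad w_\alpha:=\sum_\omega\alpha_\omega\chi_\omega,\quad\alpha\in\R^\Sigma .
\end{align}
Put $p_\omega=\frac52\omega$. The next lemma shows that all $M$ boundary potentials remain visible in every cell of the Cantor set, with a loss of at most one half per generation.

\begin{lemma}\label{lem:signal}
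Suppose that $\eta$ and $(\mu\eta^2)^{-1}$ are below a sufficiently small constant. Let $u$ solve $\operatorname{div}(a\nabla u)=0$ in $B_3$ with boundary values $w_\alpha$. For every $\sigma$ and all points $x_\omega\in B(p_\omega,b\eta/2)$,
\[
\Big(\sum_\omega u(S_\sigma x_\omega)^2\Big)^{1/2}\ge2^{-|\sigma|-2}|\alpha| .
\]
\end{lemma}
\begin{proof}
For a solution $v\in H^1(B_3)$, put
\[
V(v)=(v(p_\omega))_{\omega\in\Sigma},\qquad\mathcal E(v)=\mu^{-1}\eta^{1-d}\int_{B_3}a|\nabla v|^2 .
\]

\emph{Step 1: variation along the wires.} The function $v$ is harmonic in each tree. On the path from $p_\omega$ to $S_ip_\omega$ we therefore have $|\nabla v(x)|^2\le C\eta^{-d}\int_{B(x,\theta b\eta)}|\nabla v|^2$. Integrate along the path and use Lemma \ref{lem:wires}(2). For every point $z_\omega$ of the path, this gives
\[
|v(z_\omega)-v(p_\omega)|^2\le C\eta^{1-d}\int_{T_\omega\cap B_3}|\nabla v|^2 .
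\]
The interior gradient estimate gives the same bound for $z_\omega\in B(p_\omega,b\eta/2)$. For all such choices of points,
\begin{align}\label{along}
\sum_\omega|v(z_\omega)-v(p_\omega)|^2\le C_0\,\mathcal E(v).
\end{align}
Call $v$ \emph{balanced} if $C_0\mathcal E(v)\le|V(v)|^2/4$. In that case $|V(v\circ S_i)|\ge|V(v)|/2$.

\emph{Step 2: if $v$ is balanced, so is $v\circ S_i$.} By the pigeonhole principle, some layer $Z=\{r<|x|<r+\eta\}\subset\{2<|x|<5/2\}$ satisfies
\[
\int_Za|\nabla v|^2\le C\eta\int_{B_3}a|\nabla v|^2 .
\]
Put $z_\omega=(r+\eta/2)\omega$, $\alpha'_\omega=v(z_\omega)$ and $f=v-w_{\alpha'}$. By \eqref{along}, $|\alpha'|\le2|V(v)|$. By the mean value property, $f$ has mean zero on each ball $B(z_\omega,b\eta)$.

This ball occupies a fixed proportion of $T_\omega\cap Z$, and also of
\[
Z_\omega=\{x\in Z:\ |x/|x|-\omega|<2\eta\}.
\]
After scaling by $1/\eta$, both sets are uniformly bi-Lipschitz to a fixed cylinder. So the Poincar\'e inequality holds for $f$ on each of them with constant $C\eta$. The sets $Z_\omega$ cover $Z$ with bounded overlap. Adding the inequalities, with weight $\mu$ on the wires, we obtain
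\[
\int_Zaf^2\le C\eta^2\int_Za|\nabla f|^2 ,
\]
with $C$ independent of $\mu$.

Let $0\le\zeta\le1$ vanish on $B_r$, equal $1$ outside $B_{r+\eta}$, and satisfy $|\nabla\zeta|\le1/\eta$. The function $w_{\alpha'}+\zeta f$ equals $v$ outside $B_{r+\eta}$. Since $v$ minimizes the energy,
\[
\int_{B_2}a|\nabla v|^2\le C\int a|\nabla w_{\alpha'}|^2+C\int_Za|\nabla v|^2 .
\]
Now use $S_iB_3\subset B_2$, the bound \eqref{leak}, the choice of $Z$ and the balance of $v$. They give
\[
\mathcal E(v\circ S_i)\le C\big((\mu\eta^2)^{-1}+\eta\big)|V(v)|^2 .
\]
Since $|V(v)|\le2|V(v\circ S_i)|$, the smallness assumption makes $v\circ S_i$ balanced.

\emph{Step 3: $u$ is balanced.} Minimality and \eqref{leak} give $\mathcal E(u)\le C(\mu\eta^2)^{-1}|\alpha|^2$. The trace of $u$ equals $\alpha_\omega$ on $T_\omega\cap\partial B_3$. Integrate along lines parallel to $\omega$, from $B(p_\omega,b\eta)$ to the boundary, and average over this ball. Summing over $\omega$ gives $|V(u)-\alpha|^2\le C\mathcal E(u)$. Hence $|V(u)|\ge|\alpha|/2$, and $u$ is balanced.

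By induction, $u\circ S_\sigma$ is balanced and $|V(u\circ S_\sigma)|\ge2^{-|\sigma|-1}|\alpha|$. A last application of \eqref{along} proves the lemma.
\end{proof}

\begin{theorem}[A necessary number of words]\label{thm:contrast}
Let $d\ge3$, let $\Omega$ be a ball, and let $K$ be the closed concentric ball of half the radius. Let $1\le p\le\infty$ and $s>2d/(p(d-2))$, where the right side is zero for $p=\infty$. There is $c=c(d,p,s)>0$ with the following property. If $1\le N\le c\kappa^{(d-1)/2}$, there are $A\in\mathcal A_\kappa$ and solutions $u_0,\dots,u_N$ with smooth boundary values such that
\[
W^{s/d}\max_i\|\langle D,N_{i,W}\rangle-u_i\|_{L^p(K)}\to\infty\qquad(W\to\infty)
\]
for every dictionary $D$ of $N$ words and all $N_{i,W}\in\mathcal N_W$.
\end{theorem}
\begin{proof}
We may take $\Omega=B_3$; for another ball, translate and dilate the construction. As $\theta\to0$, we have $m^{s/d}(m\theta^d)^{1/p}\asymp\theta^{2/p-s(d-2)/d}\to\infty$. Fix $\theta$ and the maps $S_i$ so that
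\begin{align}\label{theta}
m^{s/d}(m\theta^d)^{1/p}>2 .
\end{align}
Take $\eta$ to be a small constant times $N^{-1/(d-1)}$, and $\mu$ a large constant times $\eta^{-2}$. Then $M\ge N+1$ and Lemma \ref{lem:signal} applies.

We now rotate the wires at random in each cell. Fix a unit vector $\omega_*$. For $\omega\in\Sigma$, choose a skew-symmetric matrix $\Xi_\omega$ of norm at most $\pi$ with $e^{\Xi_\omega}\omega_*=\omega$. Let $\zeta_0\in C_c^\infty(2,3)$ equal $1$ on $[9/4,11/4]$. The maps
\[
\Phi_\omega(x)=e^{\zeta_0(|x|)\Xi_\omega}x
\]
are uniformly bi-Lipschitz. The shells $S_\sigma\{2<|x|<3\}$, $|\sigma|\ge1$, are disjoint. Choose independent uniform labels $\omega_\sigma\in\Sigma$. Put $\Phi=S_\sigma\circ\Phi_{\omega_\sigma}\circ S_\sigma^{-1}$ on each shell, and let $\Phi$ be the identity elsewhere. Both $\Phi$ and its inverse are uniform limits of smooth maps with uniformly bounded derivatives. So the medium \eqref{pull} has contrast at most $C\mu\le CN^{2/(d-1)}$. This is at most $\kappa$ when $c$ is small.

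Select $N+1$ labels, and let $v_0,\dots,v_N$ be the solutions for $a$ whose boundary values are the corresponding $\chi_\omega$. Put $u_i=v_i\circ\Phi$. We apply Lemma \ref{lem:count}, with trivial $\mathcal F_j$, to the $m_j=m^j$ balls
\[
S_\sigma B(\tfrac52\omega_*,b\eta/2)\subset K,\qquad|\sigma|=j .
\]
On each ball, $U$ depends only on $\omega_\sigma$. This gives condition (1).

Let $x=S_\sigma y$ be a point of such a ball, and let $w$ be a unit vector. Then
\[
w\cdot U(x)=v(S_\sigma x_{\omega_\sigma}),\qquad v=\sum_iw_iv_i,\qquad x_\omega=e^{\Xi_\omega}y\in B(p_\omega,b\eta/2).
\]
By Lemma \ref{lem:signal}, at least one label satisfies $|v(S_\sigma x_\omega)|\ge2^{-j-2}M^{-1/2}$. So condition (2) holds with $\varepsilon_j=2^{-j-3}M^{-1/2}$ and $\beta=1-1/M$. Take $\beta'=1-1/(2M)$, and fix a realization for which the conclusion of Lemma \ref{lem:count} holds.

Let $W_{j-1}<W\le W_j$, so that $W\asymp m^jj^{-5}$. For large $j$ we have $|D|\le W_j$ on $K$. Hence one of the $N+1$ errors exceeds $\varepsilon_j/(2N+2)$ on a set of measure at least $|E_j|/(2M(N+1))$. Since $|E_j|$ is a constant multiple of $(m\theta^d)^j$,
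\[
W^{s/d}\max_i\|\langle D,N_{i,W}\rangle-u_i\|_{L^p(K)}\ge c'j^{-5s/d}\Big(\tfrac12m^{s/d}(m\theta^d)^{1/p}\Big)^j ,
\]
with $c'>0$ independent of $j$. By \eqref{theta}, this tends to infinity.
\end{proof}

\begin{corollary}\label{cor}
Let $d,\Omega,K,p,s$ be as in Theorem \ref{thm:contrast}, and let $\mathcal H=H^\nu(\partial\Omega)$ with $\nu>d/2$. Let $N_*(\kappa)$ be the least $N$ such that every $A\in\mathcal A_\kappa$ admits a dictionary of $N$ words with order $s$ in $L^p(K)$. Then
\[
c\,\kappa^{(d-1)/2}\le N_*(\kappa)\le C\,\kappa^{(d-1)/2}\qquad\text{for all }\kappa\ge1,
\]
with positive constants depending only on $d,p,s$. Snapshot dictionaries almost surely attain the upper bound.
\end{corollary}
\begin{proof}
The space $\mathcal H$ contains all smooth boundary values. Combine Theorems \ref{thm:enough} and \ref{thm:contrast}.
\end{proof}

\section{Conclusion}

For problem \eqref{pde} and the networks $\mathcal N_W$, the optimal worst-case order of an $N$-word dictionary at almost every point is $k(N)$. Random snapshots attain every smaller order, so no other way of learning the words improves this exponent. For interior $L^p$ convergence on a ball in dimension $d\ge3$, at a fixed order above $2d/(p(d-2))$, the number of words needed grows like $\kappa^{(d-1)/2}$.

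Our upper bounds show that accurate networks exist. They do not show that gradient descent on the PINN loss finds them, and they treat the words as given exactly. Two questions about convergence in norm also remain. One is the joint dependence on $s$ and $\kappa$ when both are large. The other is the dependence on $\kappa$ in the plane, where wires cannot pass each other.

\end{document}
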